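# Recursive Scores and the Convergence of Joint Strategy Fictitious Play With Inertia

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider repeated games in which each player scores every action by a statistic of the payoffs it would have earned, and moves with inertia to an action of highest score. The mean gives Joint Strategy Fictitious Play (JSFP). We determine which statistics can replace the mean, among those that are regular, i.e., monotone, Lipschitz, and sensitive to recent payoffs. With full memory, play converges almost surely to a pure Nash equilibrium in all finite generalized ordinal potential games without ties if and only if the statistic is recursive, meaning that it can be updated from its previous value and the newest payoff. With fading memory, a recursive statistic settles in expected time at most linear in the memory length in every such game, while any other regular statistic needs exponential time in some fixed game. The counterexamples can be taken to be congestion games if the statistic has bounded recall, or is order independent and not of expected utility form. Finally, for JSFP with sufficient inertia in exact potential games without ties, we bound the expected number of action changes per player in terms of the normalized payoff gap and the neighborhood size alone.**

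***Index Terms*—Bounded recall, expected utility, joint strategy fictitious play (JSFP), potential games.**

## I. Introduction

We consider players who face the same game repeatedly and who observe, after each stage, what each of their actions would have paid. A player condenses these observations into a score for each action and tends toward the action that scores best. In Joint Strategy Fictitious Play (JSFP) the score is an average. Marden, Arslan, and Shamma [1] recommend JSFP for large games on two grounds. It is economical, because one recursively updated number per action suffices. It is also convergent: with inertia, it reaches a pure Nash equilibrium in every generalized ordinal potential game without ties.

The purpose of this paper is to show that these two properties are equivalent. We allow the score to be any *regular* statistic of an action's past payoffs. Regularity is a monotonicity and sensitivity condition, and imposes no functional form. We prove that the full memory convergence theorem of [1] holds for a regular statistic exactly when that statistic is recursive. Under fading memory, the same condition separates settling times that are linear in the memory length from settling times that can be exponential.

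Daily route choice motivates the question. A driver may judge a road by the last month only, give extra weight to its worst days, or react faster to bad news than to good news. These look like comparable departures from averaging. For the natural versions in Section II-C, however, the third always preserves convergence, while each of the first two fails in some congestion game. One such driver among ordinary JSFP drivers is enough.

We now review the closest earlier work; see [2], [3] for background.

Monderer and Sela [4] identified the improvement principle, by which a fictitious player switches only to actions that do better against current play; see also Berger [5]. The appendix of [1] shows how to use this principle when inertia delays the switches. Our sufficiency proof adapts that argument. The main contribution here is the converse.

For finite or fading memory, almost sure convergence is known for broad families of inertial rules [1], [3], [6]. The proofs wait for a run of inertia long enough to overwrite the memory, an event whose probability is exponentially small in the memory length. We show that recursive statistics avoid this wait and that, in some games, all other regular statistics do take exponential time.

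Liang, Mohammadi, and Zhang [7] ask how nonlinear evaluation of payoff distributions affects fictitious play. They obtain convergence conditions for $2\times n$ games, and a nonconvergent $2\times3$ example for conditional value-at-risk. For potential games and regular statistics we obtain an exact answer in the presence of inertia: among evaluations of the payoff distribution, only expected utility always converges. Lin et al. [8] give positive and negative results for regret matching, which lies outside our class.

Fictitious play can be exponentially, and even doubly exponentially, slow in the size of a potential game [9], [10]. Our lower bound is of a different kind, since the game is fixed and the memory grows. In the other direction, we address the question of rates raised in [1]. For JSFP in exact potential games without ties, a level of inertia that does not depend on the memory length gives polynomial bounds on the number of action changes and, under fading memory, on the settling time.

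Several ingredients come from elsewhere. Recursiveness is a form of the associativity axiom for means of Kolmogorov and Nagumo [11] and of Koopmans' stationarity axiom [12]. Our counterexamples resemble the Dutch books made against violations of the independence axiom [13], except that the bookmaker must be assembled from other learners inside a potential game. We use a ring of players in the spirit of Jordan's game [14], and prescribe payoffs along an induced path of the hypercube as in [10].

Section II sets up the model and states the full memory theorem. Section III treats fading memory, and Section IV treats congestion games. Section V concludes. The characterization is proved in the Appendix.

## II. JSFP With General Statistics

### A. Setup

Consider a game with $n$ players, finite action sets $Y_i$, and utilities $U_i:Y\to\mathbb R$, where $Y=Y_1\times\dots\times Y_n$. An *equilibrium* will always mean a pure Nash equilibrium.

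*Definition 2.1 (Potential Games [15]):* The game is an **exact potential game** if, for some $\phi:Y\to\mathbb R$, each unilateral change of action changes $\phi$ and the mover's utility by the same amount. It is a **generalized ordinal potential game** if each unilateral change that increases the mover's utility increases $\phi$.

The game is **without ties** if its *payoff gap*

$$m:=\min_{i,\;y_{-i},\;a\ne b}|U_i(a,y_{-i})-U_i(b,y_{-i})|$$

is positive. This is Assumption 2.2 of [1].

### B. Payoff Records

A *record* is a step function $x:[0,\infty)\to\mathbb R$ with finitely many jumps; values at the jumps are ignored. We read $x(s)$ as the payoff of age $s$. A number $c$ also denotes the constant record. Put

$$\|x\|:=\int_0^\infty e^{-s}|x(s)|\,ds .$$

Receiving the payoff $c$ for a duration $h$ turns $x$ into

$$(x\oplus_hc)(s):=\begin{cases}c,&s<h,\\ x(s-h),&s\ge h.\end{cases}$$

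Let $y(t)$ be the profile played at stage $t\ge0$. Player $i$'s record for action $a$ is given by

$$x_i^a(1):=U_i(a,y_{-i}(0)),\qquad x_i^a(t+1):=x_i^a(t)\oplus_{h_t}U_i(a,y_{-i}(t)).$$

Thus stage $0$ has infinite duration and stage $t\ge1$ has duration $h_t$. We consider two cases:

- **full memory**, where $h_t=\log(1+1/t)$;
- **fading memory**, where $h_t=h=-\log(1-\rho)$ with $0<\rho<1$.

Under the measure $e^{-s}ds$, full memory gives each of the $t$ past stages the weight $1/t$. Fading memory discounts them by the factor $1-\rho$, and we call $1/\rho$ the *memory length*.

### C. Regular Statistics

*Definition 2.2:* A real function $V$ on records is a **regular statistic** if $V(c)=c$ for all constants and, for every compact interval $I$, there are $\kappa,K,s_0>0$ such that

$$\kappa\int_0^{s_0}\big(x(s)-x'(s)\big)\,ds\;\le\;V(x)-V(x')\;\le\;K\|x-x'\| \tag{1}$$

for all records $x\ge x'$ with values in $I$.

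The upper bound says that no stage has more than $K$ times its share of influence. The lower bound says that recent payoffs have some influence. Comparing constants gives $K\ge1$ and $\kappa s_0\le1$, and we may take $s_0\le1$. Applying (1) to $\max\{x,x'\}$ gives, for all records with values in $I$,

$$V(x)-V(x')\le K\|(x-x')^+\|. \tag{2}$$

*Definition 2.3:* A regular statistic is **recursive** if

$$V(x\oplus_hc)=V\big(V(x)\oplus_hc\big)\quad\text{for all }x,\ c,\text{ and }h>0. \tag{3}$$

Equivalently, the new score is a function of the old score, the new payoff, and its duration.

The following statistics are regular.

1. *Weighted averages.* These are $V(x)=\int\omega(s)x(s)\,ds$, where $\omega$ is a probability density that is $O(e^{-s})$ and bounded away from zero near $s=0$. The *mean*, $\omega(s)=e^{-s}$, gives JSFP. The density $\omega=\mathbf 1_{[0,1)}$ gives a sliding window.
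2. *Expected utility.* For a continuously differentiable $G$ with $G'>0$, define $V$ by
$$G(V(x))=\int_0^\infty e^{-s}G(x(s))\,ds. \tag{4}$$
3. *Downside weighting.* Take a strict convex combination of the mean and the average of the worst half of the payoffs under $e^{-s}ds$.
4. *Asymmetric learning rates.* Read the record from its oldest payoff to its newest. Starting at the oldest payoff, let the score follow $\dot v=\lambda(c-v)$, where $c$ is the payoff being read. Here $\lambda=\lambda_+\ge1$ if $c\ge v$, and $\lambda=\lambda_-\ge1$ otherwise.

In the last example, the difference of two scores obeys a linear equation with rate between $\lambda_-$ and $\lambda_+$, which gives (1). Examples 2 and 4 are recursive. The sliding window and Example 3 are not.

### D. Play With Inertia

Player $i$ uses a regular statistic $V_i$. A *leader* at stage $t\ge1$ is an action $a$ that maximizes the score $V_i(x_i^a(t))$. The player is *content* if $y_i(t-1)$ is a leader, and *discontent* otherwise.

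Let the variables $\xi_i(t)$ be independent and uniform on $[0,1]$. Player $i$ is *awake* at stage $t$ if $\xi_i(t)<\alpha_i(t)$. A player who is awake and discontent switches to any leader. All other players repeat their actions.

*Assumption 2.1:* For all $i$ and $t$, $\;0<\underline\alpha\le\alpha_i(t)\le\overline\alpha<1$.

This assumption is in force throughout. When every $V_i$ is the mean, the process is JSFP with inertia as defined in [1].

The *settling time* $T\le\infty$ is the first stage from which one equilibrium is played forever.

### E. Convergence to Nash Equilibrium

The main result is the following.

*Theorem 2.1:* Suppose that memory is full.

(a) If every player uses a recursive regular statistic, then $T<\infty$ almost surely, in every finite generalized ordinal potential game without ties and from every initial profile. Different players may use different statistics.

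(b) Let $V$ and $W$ be regular statistics with $V$ not recursive, and let $\delta>0$. There is a finite generalized ordinal potential game without ties, with two actions per player, and an initial profile such that the following holds. If one designated player uses $V$ and the others use $W$, then with probability at least $1-\delta$ no equilibrium is ever played.

Taking $W=V$ shows that a regular statistic converges in all these games if and only if it is recursive. Taking $W$ to be the mean shows that a single nonrecursive player can keep a population of JSFP players away from equilibrium.

The idea behind (b) is as follows. A nonrecursive statistic can be shown a history under which its leader changes to the action that is currently worse. We arrange the other players into a clock that presents this history over and over. We then set the payoffs so that the clock can complete a turn only through that unprofitable switch. The game therefore has no cycle of improvements, although play cycles forever.

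### F. Relationship Between Recursion and Expected Utility

Let $\mu_x$ be the distribution of the record $x$ under $e^{-s}ds$. With full memory, this is the empirical distribution of the action's payoffs. Call $V$ **order independent** if $V(x)=v(\mu_x)$ for some function $v$.

*Proposition 2.1:* An order independent regular statistic is recursive if and only if it has the expected utility form (4) for some strictly increasing $G$. A regular weighted average is recursive if and only if its density is exponential.

*Proof:* Sufficiency is immediate in both cases.

Every finitely supported distribution is some $\mu_x$, and

$$\mu_{x\oplus_hc}=e^{-h}\mu_x+(1-e^{-h})\delta_c. \tag{5}$$

So (3) says that an equality $v(\mu)=v(\mu')$ survives mixing both distributions with the same point mass. By repetition, it survives mixing with any finitely supported distribution. By (2), $v$ is continuous along mixtures.

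The theorem of Herstein and Milnor [16] states that a complete preorder on a mixture set with these two properties has a representation that is linear in mixtures. Here the representation is $\mu\mapsto\int G\,d\mu$. Since $v(\delta_c)=c$, the function $G$ is strictly increasing and $\mu$ is indifferent to $\delta_{v(\mu)}$. This is (4).

For a weighted average, put $\Omega(s)=\int_s^\infty\omega$. Applying (3) with $x=\mathbf 1_{[s,\infty)}$ and $c=0$ gives $\Omega(s+h)=\Omega(s)\Omega(h)$. Hence $\Omega$ is exponential. □

## III. Fading Memory

For a fixed $\rho$, the argument of [1, Theorem 3.1] applies to every regular statistic. Indeed, by (2), repeating a profile for $O(1/\rho)$ stages brings every score within $m/3$ of the current payoff. Recursion therefore matters here for the time that convergence takes.

*Theorem 3.1:* Suppose that memory is fading.

(a) Fix a finite generalized ordinal potential game without ties, a recursive regular statistic for each player, and the bounds $\underline\alpha,\overline\alpha$. There is a constant $C$ such that

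$$\mathbf E[T]\le C/\rho$$

for all $\rho\in(0,1)$ and all initial profiles.

(b) Let $V$ and $W$ be regular statistics with $V$ not recursive. There are a finite generalized ordinal potential game without ties, with two actions per player, an initial profile, and constants $c,\rho_0>0$ such that the following holds. If one designated player uses $V$ and the others use $W$, then for all $\rho\le\rho_0$

$$\mathbf{Pr}\big[\text{an equilibrium is played by stage }e^{c/\rho}\big]\le e^{-c/\rho}.$$

The game depends on neither $\rho$ nor the inertia. The constants $c$ and $\rho_0$ depend on $\underline\alpha$.

Thus no regular statistic has an intermediate worst-case behavior. If its expected settling time is subexponential in the memory length in every such game, then it is at most linear in every such game.

## IV. Congestion Games

Finite exact potential games coincide, up to isomorphism, with congestion games having arbitrary resource costs [15]. In this section we show that the two most familiar departures from JSFP fail already in this smaller class. We then give explicit bounds for JSFP itself.

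### A. Bounded Recall and Risk Attitudes

A statistic has **bounded recall** if, for some $R<\infty$, it depends only on payoffs of age less than $R$.

*Theorem 4.1:* Let $V$ be a regular statistic that either has bounded recall, or is order independent and not of expected utility form. Then the conclusions of Theorems 2.1(b) and 3.1(b) hold with exact potential games without ties.

For example, take the sliding window with $h=1/L$. Players then best respond, with inertia, to joint play in the last $L$ stages. This is among the finite memory rules whose convergence is known [3]. In one fixed congestion game, from one initial profile, this rule needs $e^{\Omega(L)}$ stages with high probability. JSFP with the same memory length settles in that game in $O(L)$ expected stages.

### B. Explicit Bounds for JSFP

Suppose that the players are the vertices of an undirected graph. A player's *neighborhood* consists of that player and the adjacent ones. Suppose that each utility depends only on the actions in the player's neighborhood, and that neighborhoods have at most $\Delta$ members. One may always take $\Delta=n$. In a congestion game, one may join two drivers when they can share a road.

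*Theorem 4.2:* Consider an exact potential game with utilities in $[0,1]$ and payoff gap $m>0$. Let all players use the mean, with

$$\alpha_i(t)=\alpha\le\frac{m}{128\Delta^2}.$$

Under full memory, or fading memory with any $\rho$, the expected total number of action changes is at most $264\,n\Delta/m$. Under fading memory, moreover,

$$\mathbf E[T]\le\frac{264\,n\Delta}{m}\left(\frac1\alpha+\left\lceil\frac{\log(3/m)}{\rho}\right\rceil\right).$$

For given $\Delta$ and $m$, neither the required inertia nor the average number of changes per player depends on the number of players, the number of actions, or the memory length.

*Proof:* We show that discontent produces potential on average, and that the available potential is limited. Fix a horizon $H$. Let $Z$ count the pairs $(i,t)$ with $t\le H$ such that $i$ is discontent at $t$. The expected number of changes up to $H$ is $\Sigma:=\alpha\mathbf E[Z]$.

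*Step 1.* Fix a player $i$ and write $u_t(a)=U_i(a,y_{-i}(t))$. Let $S_t(a)$ be the score multiplied by $t$ under full memory, or by $1/\rho$ under fading memory. Then

$$S_{t+1}=\beta S_t+u_t,$$

with $\beta=1$ or $\beta=1-\rho$, respectively. Let $\sigma$ be the first stage at which the player is awake, and put

$$g_t:=\big(\max S_t-S_t(y_i(t-1))\big)\mathbf 1\{t>\sigma\},\qquad w_t:=u_{t-1}(y_i(t))-u_{t-1}(y_i(t-1)).$$

If the player is awake at $t>\sigma$, then $y_i(t)$ is a leader. The recursion gives

$$w_t\ge g_t-\beta\big(\max S_{t-1}-S_{t-1}(y_i(t-1))\big)=g_t-\beta g_{t-1}\mathbf 1\{\text{not awake at }t-1\}.$$

If the player is not awake, then $w_t=0$. Therefore, for $t\ge2$,

$$\mathbf E[w_t\mathbf 1\{t>\sigma\}]\ge\alpha\big(\mathbf E g_t-\beta(1-\alpha)\mathbf Eg_{t-1}\big).$$

Put $q:=1-\beta(1-\alpha)$. Since $g_1=0$ and $w_\sigma\ge-1$, summing over stages and players gives

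$$\sum_{i,\,t\le H}\mathbf Ew_{i,t}\ge\alpha q\sum_{i,\,t\le H}\mathbf Eg_{i,t}-n. \tag{6}$$

*Step 2.* Carry out the changes of stage $t$ one at a time. Player $i$ alters $\phi$ by $w_{i,t}$, unless an adjacent player has already moved, in which case the error is at most $2$. The expected number of adjacent pairs that move together, summed over $t\le H$, is at most $\alpha^2\Delta\mathbf E[Z]/2$. The range of $\phi$ is at most $n$. So (6) yields

$$\alpha q\sum_{i,\,t\le H}\mathbf Eg_{i,t}\le2n+\alpha\Delta\Sigma. \tag{7}$$

*Step 3.* Let $k:=\lfloor1/(4\Delta\alpha)\rfloor\ge1/(8\Delta\alpha)$. Call a discontent pair $(i,t)$ *quiet* if $\sigma_i+k<t\le H-k$ and nobody in the neighborhood of $i$ changes action at stages $t-k,\dots,t+k-1$. Each change spoils at most $2k\Delta$ pairs. The expected number of quiet pairs is therefore at least

$$\mathbf E[Z]-2k\Delta\Sigma-n(1/\alpha+2k)\ge\frac{\Sigma-4n}{2\alpha}.$$

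For a quiet pair, let $b$ be a leader at $t$, and put $f_s:=S_s(b)-S_s(y_i(t-1))$. Then $f_t>0$, and $f_s\le g_s$ for $|s-t|\le k$. On this range $f_{s+1}=\beta f_s+d$ for a constant $d$ with $|d|\ge m$. If $d>0$, then $f_{t+k}\ge m\sum_{j<k}\beta^j$. If $d<0$, then $f_{t-k}\ge mk$. In either case, using $\beta\ge1-q$, $q\ge\alpha$, and $\alpha k\le1/4$,

$$q(g_{t-k}+g_{t+k})\ge m\big(1-(1-q)^k\big)\ge\frac{m\alpha k}{2}\ge\frac{m}{16\Delta}.$$

Sum over quiet pairs, noting that each $g_{i,s}$ appears at most twice. Together with (7), this gives

$$\frac{m}{64\Delta}(\Sigma-4n)\le2n+\alpha\Delta\Sigma\le2n+\frac{m}{128\Delta}\Sigma .$$

Hence $\Sigma\le264\,n\Delta/m$. Now let $H\to\infty$.

*Step 4.* Under fading memory, let $k_0:=\lceil\log(3/m)/\rho\rceil$. Consider a stage $1\le t\le T$ with no change in the preceding $k_0$ stages. Every score is then within $m/3$ of the corresponding payoff against $y(t-1)$. If $y(t-1)$ were an equilibrium, it would be repeated forever, contrary to $t\le T$. So some player is discontent at $t$. Thus $T$ is at most $Z$ plus $k_0$ times the number of changes, and taking expectations completes the proof. □

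## V. Conclusion

Among regular statistics, the recursion that makes JSFP cheap to run is exactly what guarantees full memory convergence in generalized ordinal potential games without ties. Under fading memory, it separates linear from exponential dependence on the memory length. The characterization admits rules beyond averaging, such as asymmetric learning rates. It excludes every regular statistic with bounded recall, and every regular evaluation of payoff distributions other than expected utility.

The negative results concern the worst case. They use a specified initial profile and a number of players that depends on the statistic. Regularity leaves out pure quantiles, and we have not treated rules that score actions jointly. For exact potential games, our characterization covers order independent statistics and statistics with bounded recall; we do not claim that recursion is necessary there in general.

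## Appendix

In each argument we fix a compact interval, of length $M$, containing the payoffs that enter the records. We also fix constants $\kappa,K,s_0$ valid on that interval for all statistics in use. Two observations will be helpful.

- **(O1)** Altering a record only at ages at least $F$ changes its score by at most $KMe^{-F}$.
- **(O2)** Moving a jump of size $d$ from age $s$ to age $s+\lambda$ changes a record by at most $de^{-s}\min\{\lambda,1\}$ in norm.

### A. Proof of Theorems 2.1(a) and 3.1(a)

Put $H_0:=\log(3KM/m)$. By (O1),

$$|V(x\oplus_Hc)-c|\le m/3\quad\text{for }H\ge H_0. \tag{8}$$

*Claim 6.1:* Let $V$ be recursive. Then $|V(x\oplus_hc)-V(x)|\le KMh$. Moreover, there is a constant $C_1$ such that, for every $d\ge0$,

$$c\ge c'+m,\quad V(x')-V(x)\le d,\quad H>C_1d\quad\Longrightarrow\quad V(x'\oplus_Hc')<V(x\oplus_Hc).$$

*Proof:* By (3), we may assume that $x$ and $x'$ are constant. The first statement then follows from (2). For the second, (8) settles the case $H\ge H_0$. For $H<H_0$, (1) and (2) give

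$$V(x'\oplus_Hc')\le V(x\oplus_Hc')+Kd\le V(x\oplus_Hc)+Kd-\kappa m\min\{H,s_0\}.$$

So $C_1=K/(\kappa m\min\{1,s_0/H_0\})$ suffices. □

Call stage $t$ *$d$-tight* if, for every player $i$, the score of $y_i(t)$ at stage $t$ is within $dh_t$ of that player's highest score.

*Claim 6.2:* Let $k:=\lfloor2C_1d\rfloor+1$ and $d':=2(d+2KMk)$. Suppose that a stage $t\ge k$ is $d$-tight. Then the following has conditional probability at least $\underline\alpha(1-\overline\alpha)^{nk}$.

- If $y(t)$ is an equilibrium, it is repeated forever.
- Otherwise, it is repeated until a $d'$-tight stage $t'$ at which exactly one player switches, to an action of higher utility. Under fading memory, $t'-t\le k+H_0/h+1$.

*Proof:* In both memory models $h_t$ is nonincreasing, and $h_{t+j}\ge h_t/2$ for $j\le t$.

With probability at least $(1-\overline\alpha)^{n(k-1)}$, nobody is awake at stages $t+1,\dots,t+k-1$. Then $y(t)$ is played for a duration at least $kh_t/2>C_1dh_t$. By Claim 6.1, from stage $t+k$ onward and for as long as $y(t)$ is repeated, every action that is worse than $y_i(t)$ against $y_{-i}(t)$ scores strictly less than $y_i(t)$. Since there are no ties, this proves the first case.

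In the second case, let $t'\ge t+k$ be the first stage at which somebody is discontent. By (8), it exists and satisfies the stated bound. With probability at least $\underline\alpha(1-\overline\alpha)^{n-1}$, one discontent player is awake at $t'$ and nobody else is. That player moves to a better action.

If $t'=t+k$, then by Claim 6.1 no action played at $t'$ trails a leader by more than $(d+2KMk)h_t\le d'h_{t'}$. If $t'>t+k$, then everybody was content at $t'-1$, and the corresponding bound is $2KMh_{t'-1}\le d'h_{t'}$. □

*Proof of Theorems 2.1(a) and 3.1(a):* With conditional probability at least $\underline\alpha^n$, all players are awake at a given stage, which makes it $0$-tight. From there apply Claim 6.2 repeatedly. Every switch increases $\phi$, so at most $|Y|$ applications are needed. The values of $k$ that occur are bounded by a number $k_*$ independent of $t$, $\rho$, and the history.

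Hence an attempt begun at any stage $t\ge k_*$ locks play at an equilibrium with probability at least some $\pi>0$, which is likewise independent of $t$, $\rho$, and the history. Its outcome is decided in finitely many stages, and after a failure we begin another attempt. Thus $T<\infty$ almost surely.

Under fading memory, an attempt takes at most $1+|Y|(k_*+H_0/h+1)$ stages. The expected number of attempts is at most $1/\pi$, and $h\ge\rho$. □

### B. Reversals

Let $A,B:\mathbb R\to\mathbb R$ be right-continuous step functions with finitely many jumps, regarded as the payoffs of two actions over time. Write $A^\theta$ for the record $s\mapsto A(\theta-s)$, and put

$$D(\theta):=V(B^\theta)-V(A^\theta).$$

By (O1) and (O2), $D$ is continuous and tends to $B(\pm\infty)-A(\pm\infty)$ as $\theta\to\pm\infty$.

Call $(A,B)$ a *reversal* if:

1. $A(-\infty)>B(-\infty)$ and $A(+\infty)<B(+\infty)$;
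2. for some $\theta_1<\theta_2$, both functions are constant with $A>B$ on a neighborhood of $[\theta_1,\theta_2]$, and $D(\theta_1)<0<D(\theta_2)$.

A reversal is *clean* if $D<0$ on $(-\infty,\theta_1]$ and $D>0$ on $[\theta_2,\infty)$.

*Claim 6.3:* A nonrecursive regular statistic has a reversal. If it is order independent, it has a clean reversal.

*Proof:* Failure of (3) gives two records with equal scores whose scores differ after a common continuation $\oplus_hc'$. Add a small positive constant to the record that falls behind and to its continuation. By (1), we obtain $x,x'$ and $c>c'$ with

$$V(x)>V(x'),\qquad V(x\oplus_hc)<V(x'\oplus_hc'). \tag{9}$$

By (O1), we may also assume that $x(\infty)>x'(\infty)$. Let $(A,B)$ equal $(x(-\theta),x'(-\theta))$ for $\theta<0$, then $(c,c')$ on $[0,h+1)$, and then $(0,1)$. This is a reversal, with $\theta_1>0$ small and $\theta_2=h$.

Now let $V(x)=v(\mu_x)$, and let $[c_-,c_+]$ contain all payoffs in (9). Representing distributions by their quantile functions shows that $v$ respects stochastic dominance. Representing them by a maximal coupling shows that $v$ is $KM$-Lipschitz in total variation.

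Let $(A,B)=(c_+,c_-)$ for $\theta<0$. Divide $[0,L)$ into periods of length $\eta$. On each period, let $A$ have distribution $\mu_x$ and $B$ have distribution $\mu_{x'}$ under the normalized measure $e^\theta d\theta$.

At each endpoint $\theta$ of a period, $A^\theta$ has distribution $e^{-\theta}\delta_{c_+}+(1-e^{-\theta})\mu_x$, which dominates $\mu_x$. Similarly, $\mu_{x'}$ dominates the distribution of $B^\theta$. Within a period, these distributions move by at most $\eta$ in total variation. So for small $\eta$,

$$D\le V(x')-V(x)+2KM\eta<0\quad\text{on }(-\infty,L].$$

From time $L$, let $(A,B)=(c,c')$. For large $L$, (5) and (9) give $D(L+h)>0$. Take $\theta_1$ slightly above $L$, take $\theta_2=L+h$, and take $\theta_3>\theta_2$ with $D>0$ on $[\theta_2,\theta_3]$. From $\theta_3$, let $(A,B)=(c_-,c_+)$. By (5) and stochastic dominance, $D$ is nondecreasing thereafter. □

*Claim 6.4:* A regular statistic with bounded recall has a clean reversal.

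*Proof:* Work in $[-1,1]$, let $A\equiv0$, and put $\eta_0:=\kappa s_0/(4K)$. The function

$$f(\theta):=V\big((-\eta_0)\oplus_\theta0\big)$$

is continuous and nondecreasing. It is negative for $\theta<s_0$ by (1), and is eventually zero by bounded recall. Let $\theta_2\ge s_0$ be its first zero, and put $\theta_1:=\theta_2-s_0/4$.

Let $B$ take the successive values $-\eta_0,\ 0,\ \eta_1,\ -\eta_2$, changing at times $0$, $\theta_2-s_0$, and $\theta_2-s_0/2$. Choose $\eta_1\in(0,\eta_0]$ so small that $D\le f(\theta_1)+K\eta_1<0$ on $(-\infty,\theta_1]$. Then choose $\eta_2\in(0,\eta_0]$ so small that

$$D(\theta_2)\ge\kappa\eta_1s_0/2-K\eta_2>0.$$

Take $\theta_3>\theta_2$ with $D>0$ on $[\theta_2,\theta_3]$, and reset $B=1$ from $\theta_3$ onward. The record $x:=B^{\theta_3}$ has total variation at most $4\eta_0$. By (1) and (O2), for $\lambda\ge0$,

$$\begin{aligned}D(\theta_3+\lambda)&\ge V\big(x\oplus_\lambda(-\eta_2)\big)+\kappa\min\{\lambda,s_0\}\\&\ge V(x)-4K\eta_0\min\{\lambda,1\}+\kappa\min\{\lambda,s_0\}\;\ge\;V(x)>0.\end{aligned}$$

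□

### C. An Auxiliary Game

Fix a reversal for $V$. Let the working interval contain $[-1,1]$ and a neighborhood of the reversal's values.

Adding a small constant to $B$ ensures that $A\ne B$ everywhere. Moving the jumps to a grid $\tau\mathbb Z$, with $\tau\le s_0/2$ small, changes $D$ uniformly little by (O2). After a translation, we may therefore assume that $(A,B)=(A_\nu,B_\nu)$ on $[\nu\tau,(\nu+1)\tau)$, and that there are $\gamma>0$ and integers $5<p<q<Q-5$ with these properties:

- The pair $(A_\nu,B_\nu)$ is constant for $\nu\le0$, and constant for $\nu\ge Q$.
- It is also constant for $p-5\le\nu\le q+5$, where $w:=A_\nu-B_\nu>0$.
- $D\le-\gamma$ on $[(p-5)\tau,(p+5)\tau]$, and $D\ge\gamma$ on $[(q-5)\tau,(q+5)\tau]$.

If the reversal is clean, the last two intervals extend to $-\infty$ and $+\infty$, respectively.

Let $N\ge4Q$ be a large multiple of $8$. There are $N$ *timers*, numbered $0,\dots,N-1$, who use $W$, and one *observer*, who uses $V$. Every action set is $\{0,1\}$. Such a game is specified by giving, for each edge of the cube of profiles, the two payoffs of the player who moves along it.

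Let $z^0$ be the all-zero profile of the timers. Obtain $z^{j+1}$ from $z^j$ by switching timer $j\bmod N$. This sequence has period $2N$, and the Hamming distance between two terms is their distance around this cycle. We call $j$ the *phase*. The profiles $(z^j,a)$, where $a$ is the observer's action, form the *ladder*. Play starts at $(z^0,0)$.

**The timers.** Put $g:=w/N$, and assume that $g\le\kappa s_0/4$. By (1), the quantity $W((-\ell)\oplus_\tau g)$ is positive at $\ell=0$ and is at most $g-\kappa s_0(g+\ell)/2$. By continuity, there is $\ell>0$ such that

$$W\big((-\ell)\oplus_\tau g\big)=0,\qquad \zeta:=g+\ell\le\frac{2g}{\kappa s_0}\le\frac12. \tag{10}$$

By (1) again, $0\ge-\ell+\kappa\tau\zeta$. Hence $\min\{g,\ell\}\ge\kappa\tau\zeta$.

In phase $j$, the payoffs of timer $i$ depend only on $r:=(j-i)\bmod N$:

| | action held in $z^j$ | other action |
|---|---|---|
| $r=0$ | $0$ | $g$ |
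| $r=1$ | $g$ | $0$ |
| $2\le r\le N/2$ | $2g+\ell$ | $0$ |
| $N/2<r<N$ | $0$ | $-\ell$ |

The first two rows describe the same edge from its two ends, and they agree. The timer with $r=0$ is *armed*. It can gain $g$ by switching.

**The observer.** Write $j=kN+N/2+\nu$ with $-N/2\le\nu<N/2$. We call $k$ the *round* and $\nu$ the *position*. In round $k$, the action $k\bmod2$ is *old* and pays $A_\nu$. The other action is *new* and pays $B_\nu$.

Edges that do not meet the ladder will be irrelevant to play in this game. A *decision in phase $j$* is the choice of $y(t)$ when $y(t-1)$ is in phase $j$. The duration of a phase is the sum of the durations of its stages.

*Claim 6.5:* Let $0<\varepsilon\le\tau/3$. For all sufficiently large $N$, the following holds at every decision, whatever the $h_t$ and $\xi_i(t)$ may be. All unarmed timers are content. The armed timer is content if the phase has lasted at most $\tau-\varepsilon$, and discontent if it has lasted at least $\tau+\varepsilon$.

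*Proof:* We use induction on the stage. So far, then, the phases have been $0,1,\dots,j$ in order, and each completed phase has lasted more than $\tau-\varepsilon\ge\tau/2$. Any $N/8$ completed phases last at least $F:=N\tau/16$.

The timers' payoffs lie in $[-\zeta,2\zeta]$. So ages beyond $F$ affect a timer's score by at most $E:=3K\zeta e^{-F}$. Take $N$ so large that

$$F\ge s_0,\qquad E<\kappa^2s_0\tau\zeta,\qquad 2E<\kappa\zeta\varepsilon,\qquad 2E<\kappa\zeta(1-e^{-\tau/2}). \tag{11}$$

Note that $\zeta$ cancels in these conditions.

First consider a timer with $r>N/4$, or an unarmed timer that has never switched. At all ages below $F$, its present action paid at least $\kappa\tau\zeta$ more than the other. That action leads by at least $\kappa^2s_0\tau\zeta-E>0$, so the timer is content.

Any other timer has $r\le N/4$ and was armed at the start of phase $j-r\ge0$. Let $a$ be the action it held then, and let $b$ be the other action. Let $\lambda$ be the time elapsed since then, and let $\Lambda$ be the score of $b$ minus that of $a$. If $j-r=0$, then $\lambda=\infty$ and $\Lambda\ge g>0$, as required.

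Otherwise, the record of $a$ vanishes on $[0,\lambda+F)$. The record of $b$ equals $-\ell$ on $[\lambda,\lambda+F)$. On $[0,\lambda)$ it is at least $g$, with equality if $r\le1$. By (1), (10), and (11),

$$\begin{aligned}\Lambda&\le-\kappa\zeta\varepsilon+2E<0&&\text{if }r=0\text{ and }\lambda\le\tau-\varepsilon,\\ \Lambda&\ge\kappa\zeta\varepsilon-2E>0&&\text{if }\lambda\ge\tau+\varepsilon.\end{aligned}$$

It remains to show that the timer is content when $r\ge1$ and $\lambda<\tau+\varepsilon$. Here $r=1$, because $2(\tau-\varepsilon)\ge\tau+\varepsilon$. The timer switched at some elapsed time $\lambda_0<\lambda\le s_0$, and $\Lambda$ was positive then.

Since that moment, the record of $b$ has risen by $\zeta$ on $[\lambda_0,\lambda)$. This adds at least $\kappa\zeta(\lambda-\lambda_0)$ to its score. The only other change in either record is that the jumps at ages at least $F$ have moved by $\lambda-\lambda_0$. These jumps have size at most $3\zeta$ and are at least $\tau/2$ apart. By (O2), they change each score by at most $E(\lambda-\lambda_0)/(1-e^{-\tau/2})$. By (11), $\Lambda$ has increased, and so is still positive. □

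Thus play stays on the ladder, and inertia can only delay the clock. We now control the delays.

Let $\vartheta_t:=h_1+\dots+h_{t-1}$ be the time of decision $t$. A *slot* is an interval $[b\varepsilon,(b+1)\varepsilon)$ with $b$ a nonnegative integer. A slot is *good* if each player $i$ has $\xi_i(t)<\underline\alpha$ at some decision in it.

Let $\Gamma$ be the set of ladder profiles in which the observer plays old if $|\nu-p|\le3$, and new if $|\nu-q|\le3$. For a clean reversal, we require instead old for all $\nu\le p+3$, and new for all $\nu\ge q-3$.

*Claim 6.6:* For sufficiently small $\varepsilon$ and then sufficiently large $N$, if all slots contained in $[F,\vartheta_t]$ are good, then $y(0),\dots,y(t)\in\Gamma$.

*Proof:* Phase $N/2$ starts after time $F$. From then on, by Claim 6.5, each phase ends before it has lasted $\tau+3\varepsilon$, because the elapsed times in $[\tau+\varepsilon,\tau+3\varepsilon)$ contain a slot. Each such completed phase also lasts more than $2\varepsilon$, so the observer is awake at one of its decisions.

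Consider a decision at a position $\nu\ge-N/4$, when the phase has lasted $\lambda$. Put $\theta:=\nu\tau+\min\{\lambda,\tau\}$, and fix $R\le F$. At ages below $R$, the records of the old and new actions differ from $A^\theta$ and $B^\theta$ only in the locations of at most $Q$ jumps.

A jump whose age is below $R$ in either version is at most $2R/\tau$ completed phases old. It is therefore displaced by at most $3\varepsilon(2R/\tau+1)$. Hence the lead of new over old differs from $D(\theta)$ by at most

$$2KM\big(e^{-R}+3Q\varepsilon(2R/\tau+1)\big).$$

Choose $R$ and then $\varepsilon$ to make this less than $\gamma$, and choose $N$ with $F\ge R$. Then old is the unique leader when $|\nu-p|\le4$, and new is the unique leader when $|\nu-q|\le4$. The observer is awake at some decision in each of the positions $p-4$ and $q-4$. This proves the claim for a general reversal.

For a clean reversal, the same estimate makes old the unique leader for $-N/4\le\nu\le p+4$, and new the unique leader for $\nu\ge q-4$. Now let $\nu<-N/4$. The old action was the new action of the previous round, if there was one. At all ages below $F$, it has outpaid the other action by at least $\min\{A_0-B_0,\,B_Q-A_Q\}>0$. By (1) and (O1), it is the unique leader when $N$ is large.

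So the observer keeps action $0$ through position $p+3$ of round $0$. Afterward, it keeps each new action from position $q-3$ through position $p+3$ of the next round. □

*Claim 6.7:* Under full memory, the probability that play never leaves $\Gamma$ tends to $1$ as $N\to\infty$. Under fading memory, for each sufficiently large $N$ there are $c,\rho_0>0$ such that, for $\rho\le\rho_0$, play leaves $\Gamma$ by stage $e^{c/\rho}$ with probability at most $e^{-c/\rho}$.

*Proof:* A slot containing $d$ decisions is bad with probability at most $(N+1)(1-\underline\alpha)^d$.

Under full memory, $\vartheta_t=\log t$, so slot $b$ contains at least $\varepsilon e^{b\varepsilon}-1$ decisions. By Claim 6.6, the probability of ever leaving $\Gamma$ is at most

$$(N+1)\sum_{b\varepsilon\ge N\tau/16}(1-\underline\alpha)^{\varepsilon e^{b\varepsilon}-1},$$

which tends to zero.

Under fading memory with small $\rho$, we have $h\le\min\{2\rho,\varepsilon\}$. The first $J$ decisions then lie in the first $J$ slots. The probability that one of these slots is bad is at most

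$$(N+1)J(1-\underline\alpha)^{\varepsilon/(2\rho)-1}.$$

Take $J=\lceil e^{c/\rho}\rceil$ with $c$ small. □

Call a game *faithful* if it has the payoffs of the auxiliary game on every edge that meets $\Gamma$. Given the same variables $\xi_i(t)$, the two games generate the same play until it leaves $\Gamma$. In a faithful game $\Gamma$ contains no equilibrium, because the armed timer can gain $g$. By Claim 6.7, it remains only to find faithful potential games without ties.

### D. Proof of Theorems 2.1(b) and 3.1(b)

Direct each edge that meets the ladder toward the end preferred by its mover. Edges between consecutive phases point forward. Edges with exactly one end on the ladder point into the ladder.

In each of the two rounds that make up the cycle, reverse the following two edges by exchanging their payoffs:

$$(p,\text{new})\to(p+1,\text{new}),\qquad (q-1,\text{old})\to(q,\text{old}).$$

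Here profiles are labeled by position and by the observer's action. Neither edge meets $\Gamma$.

We claim that the ladder now has no directed cycle. At positions $p+1,\dots,q-1$, the observer's edge points from new to old. So $(p+1,\text{new})$ has no incoming ladder edge. By induction, none of $(p+1,\text{new}),\dots,(q-1,\text{new})$ lies on a cycle. Also, $(q-1,\text{old})$ has no outgoing edge.

A cycle would therefore avoid position $q-1$ and all reversed edges. But a cycle must change phase, and if it does so only in the forward direction, it visits every position. This proves the claim.

Choose distinct positive values of $\phi$ on the ladder that increase along its directed edges. Choose distinct negative values off the ladder. On edges that do not meet the ladder, let the mover's payoff be $\phi$. The resulting game is faithful, has no ties, and has $\phi$ as a generalized ordinal potential. □

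### E. Proof of Theorem 4.1

By Proposition 2.1 and Claims 6.3 and 6.4, we may build the auxiliary game from a clean reversal. In each round, the timers' switches then gain $Ng=w$ in total, and the observer's switches lose $w$ in total. We turn this balance into an exact potential.

Let $u_j(a)$ be the observer's payoff in phase $j\in\mathbb Z$. For $j$ in round $k$, put $k_j:=k$ if $\nu\le p+3$, and $k_j:=k+1$ otherwise. Define

$$\chi_j(a):=u_j(a)-u_j(k_j\bmod2)-wk_j.$$

Since $Ng=w$, the quantity $jg+\chi_j(a)$ has period $2N$ in $j$.

For $a=k\bmod2$, we have $\chi_j(a)=-wk$ from position $p-5$ of round $k-1$ through position $q+5$ of round $k$. This follows from the definition, because old pays exactly $w$ more than new at positions $p-5,\dots,q+5$. Consequently,

$$(z^j,a)\in\Gamma,\quad|j'-j|\le2\quad\Longrightarrow\quad\chi_{j'}(a)=\chi_j(a). \tag{12}$$

On the ladder, put

$$\phi(z^j,a):=jg+\chi_j(a).$$

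Next let $z$ be off the cycle but adjacent to it. Choose a representation of $z$ as $z^j$ with one timer switched, let $r$ be that timer's index in the payoff table, and put

$$\phi(z,a):=\chi_j(a)+\begin{cases}(j-2)g-\ell,&2\le r\le N/2,\\ jg-\ell,&r>N/2.\end{cases} \tag{13}$$

Modulo $2N$, the representation is unique with one exception. The profile $z^{j-1}$ with timer $j$ switched, for which $r=N-1$, equals $z^{j+1}$ with timer $j-1$ switched, for which $r=2$. Both give $(j-1)g-\ell$ as the second term of (13). By (12), they also give the same first term whenever $(z^{j-1},a)$ or $(z^{j+1},a)$ is in $\Gamma$.

Comparing with the payoff table and using (12), we see that along every edge meeting $\Gamma$ the change in $\phi$ equals the change in the mover's auxiliary payoff. Keep the auxiliary payoffs on those edges. Give $\phi$ distinct, previously unused values at all remaining profiles, and let the mover's payoff be $\phi$ on all other edges. This is a faithful exact potential game.

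Finally, we exclude ties. They could arise only on an edge whose two timer profiles are within distance one of the cycle. If the observer moves, then $\phi$ changes by $\pm(A_\nu-B_\nu)\ne0$.

If a timer moves, the two ends have representations with $|j-j'|\le3$, and $\phi$ changes by

$$\chi_j(a)-\chi_{j'}(a)+e.$$

Here $|e|=g$ if both ends are on the cycle, and $|e|\in\{\ell,2g+\ell\}$ if exactly one is. If neither is, then $j-j'$ is odd, so by (13) $e$ is an odd multiple of $g$ with $|e|\le5g$. In all cases $0<|e|\le5\zeta$.

The differences $\chi_j(a)-\chi_{j'}(a)$ belong to a finite set that does not depend on $N$, whereas $\zeta\to0$ as $N\to\infty$ by (10). For large $N$, the change in $\phi$ is therefore nonzero. □
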